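# A Distribution-Free Latency Guarantee for Redundancy-$d$ with FIFO Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundancy-$d$ (R($d$)) sends copies of each job to $d$ of $K$ FIFO servers and cancels the others when one completes. Copies that run in parallel can waste capacity, so a stable R($d$) system may be slower than one without replication. We give conditions that exclude this for every exchangeable joint service time distribution with finite mean, in a slotted model with Bernoulli arrivals.

Fix $d$ and assume that the unreplicated system is stable. Once $K$ exceeds a constant that does not depend on the distribution, R($d$) has a stochastically smaller response time than random routing on a fixed fraction, depending only on $d$, of its stability region. The same holds, with any fixed margin, below an explicit fraction of Mendelson's stability bound and below an explicit load. For $d=2$ these are $2/3$ and $4/9$. In the same range, a waiting time tail probability $q$ drops to at most $(dq)^d+\varepsilon_Kq$, where $\varepsilon_K\to0$ uniformly over distributions. For $d=2$ and large $K$ the guarantee fails at load $1/2$. As $K\to\infty$ and then $d\to\infty$, the best distribution-free load is $(\log d-\log\log d+o(1))/d$.

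**Index Terms.** Redundancy routing, job cancellation, response time, stochastic order, stability.

## I. Introduction

Jobs are replicated in order to shorten their response times. Under R($d$), a job sends tasks to $d$ randomly chosen FIFO servers and leaves when the first task completes. Each job gains from its own copies and is delayed by the copies of other jobs. The balance depends on the joint distribution of the service times $B_1,\dots,B_d$ of a job's tasks, which is rarely known.

Mendelson [1] gave a stability guarantee that allows dependent tasks. Write $m_j=\mathbb E[B_1\wedge\dots\wedge B_j]$. Assuming finite variance, he showed that R($d$) is stable for arrival rates $\lambda$ below

$$
\lambda_{lb}=\frac{K}{\sum_{i=0}^d\big(\sum_{j=1}^{d-i}m_j+i\,m_d\big)P_i},\qquad P_i=\frac{\binom di\binom{K-d}{d-i}}{\binom Kd}.\tag{1}
$$

His simulations suggest using this bound to decide when replication can safely be turned on. Our question is whether such a condition can also guarantee that replication *helps*, at every quantile and for every joint distribution.

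The closest earlier work is that of Vulimiri et al. [2]. They introduced the threshold load below which duplication lowers the mean response time. For independent copies without cancellation, they conjectured that it is at least about $26\%$.

With cancellation, the results we know of fall into three groups:

1. Exact formulas and comparisons for independent copies that are exponential [3] or satisfy ageing conditions [4], [5].
2. Mean-field equations for a fixed distribution [6], justified under further conditions in [7].
3. Tail bounds for fixed disjoint groups of servers [8], and heavy-tail asymptotics under the condition $\lambda m_d<1$ [9].

None of these compares R($d$) with no replication uniformly over distributions. Stability results are surveyed in [10].

Informally, our main result is the following. Let $\rho=\lambda m_1/K<1$ and

$$
\Phi(u)=\frac1d\sum_{j=1}^d\frac{u^j}{j}.
$$

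The ratio $u^d/\Phi(u)$ increases strictly on $(0,1]$ from $0$ to a value above $1$. Let $u_d$ be the point where it equals $1$, and put $\rho_d=\Phi(u_d)$. Fix $0<u<u_d$ and suppose that

$$
\lambda\le\max\Big\{\Phi(u)\frac K{m_1},\quad u\,\lambda_{lb},\quad \frac{ue^{-d-2}}d\,\frac K{m_d}\Big\}.\tag{2}
$$

If $K$ exceeds a constant depending only on $d$ and $u$, then R($d$) is stable and its response time is stochastically smaller than without replication.

Each term in (2) has its own meaning. The first involves only the load. The second turns (1) into a latency guarantee. The third covers a fixed, though small, fraction of the *entire* stability region, because stability requires $\lambda\le K/m_d$. For example, $u_2=2/3$ and $\rho_2=4/9$.

We make three further contributions. We give a closed form bound for finite $K$. We show that tail probabilities are raised to the power $d$, up to a factor $d^d$ and a vanishing linear term. Finally, we show that $\rho_d$ is nearly optimal for $d=2$ and asymptotically optimal for large $d$.

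Section II describes the model. Section III states, discusses and proves the results. Section IV evaluates the bounds.

We write $[K]=\{1,\dots,K\}$, $x^+=x\vee0$, and $\le_{st}$ for the usual stochastic order.

## II. Redundancy routing model

Time is slotted and $2\le d\le K$. Each server works in FIFO order and completes one unit of work per slot. The system starts empty.

**Arrival and routing.** In each slot a job arrives with probability $\lambda\in(0,1)$. Its tasks go to a uniformly chosen ordered tuple $(I_1,\dots,I_d)$ of distinct servers. Put $G=\{I_1,\dots,I_d\}$.

**Service time distribution.** Task $j$ requires $B_j\in\{1,2,\dots\}$ units of service. Throughout, $(B_1,\dots,B_d)$ is exchangeable and $m_1<\infty$. Arrivals, routes and service vectors are mutually independent and i.i.d. across slots. Put $C_j=B_1\wedge\dots\wedge B_j$.

**Workload.** A job that finds workloads $W=(W_1,\dots,W_K)$ has waiting time and response time

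$$
V=\min_jW_{I_j},\qquad T=\min_j\,(W_{I_j}+B_j).
$$

It replaces $W_i$ by $W_i\vee T$ for $i\in G$. At the end of each slot, every positive workload decreases by one. This is the recursion derived in [1]. It defines an irreducible aperiodic chain $W(t)$ on the states reachable from $0$. The system is *stable* if this chain is positive recurrent.

The recursion is monotone in the state, so $W(t)$ increases stochastically with $t$. Call $W$ *admissible* if it has the law of some $W(t)$, or the stationary law when one exists.

**Level equations.** For $z\in\mathbb Z$ define

$$
A_z=\{i:W_i>z\},\qquad N_z=|A_z|,\qquad J_z=|\{i\in G:W_i\le z<T\}|.
$$

Let $\chi$ indicate an arrival. For $z\ge1$, the value of $N_{z-1}$ one slot later is $N_z+\chi J_z$. If $N_z=0$, then $J_z\in\{0,d\}$. Hence $N_z$ never lies in $\{1,\dots,d-1\}$. This is the observation of [11] that the $d$ largest workloads are equal.

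For admissible $W$ and nondecreasing $f$,

$$
\mathbb Ef(N_{z-1})\le\mathbb Ef(N_z+\chi J_z),\qquad z\ge1.\tag{3}
$$

Write $\Delta_zf=f(N_z+J_z)-f(N_z)$. If $f(0)=0$, summing (3) gives

$$
\mathbb Ef(N_x)\le M_x(f):=\lambda\sum_{z>x}\mathbb E\Delta_zf,\qquad x\ge0.\tag{4}
$$

In steady state, (3) and (4) are equalities.

Let $C$ be the service time of the task sent to the least loaded member of $G$, with ties broken by index. It is distributed as $B_1$ and independent of $(W,G)$, and $T\le V+C$. Let $R$ be an independent variable with $\mathbb P(R=l)=\mathbb P(B_1>l)/m_1$ for $l\ge0$. Then

$$
H(x):=\lambda\sum_{z>x}\mathbb P(V\le z<V+C)=\lambda m_1\mathbb P(V+R>x).
$$

Since $J_z\le d\,\mathbf 1\{V\le z<V+C\}$, every $f$ with increments in $[0,1]$ satisfies

$$
M_x(f)\le dH(x).\tag{5}
$$

**The unreplicated system.** For $0\le\eta<1$, let $V_\eta$ be a sum of $\mathcal N$ independent copies of $R$, where $\mathcal N$ is independent of them and $\mathbb P(\mathcal N\ge k)=\eta^k$. It increases stochastically with $\eta$ and satisfies $\mathbb P(V_\eta>x)=\eta\,\mathbb P(V_\eta+R>x)$ for $x\ge0$.

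Random routing without replication is stable exactly when $\rho<1$. By the Pollaczek–Khinchine formula, its stationary waiting and response times are $V^\circ=V_\rho$ and the independent sum $T^\circ=V_\rho+B_1$. Put $q(x)=\mathbb P(V^\circ>x)$, so that

$$
q(x)=\rho\,\mathbb Eq(x-R),\qquad x\ge0.\tag{6}
$$

**Proposition II.1.** *Let $\eta<1$. Suppose that $\mathbb P(V>x)\le\eta\,\mathbb P(V+R>x)$ for all admissible $W$ and all $x\ge0$. Then R($d$) is stable, and $V\le_{st}V_\eta$ and $T\le_{st}V_\eta+B_1$ for all admissible $W$.*

*Proof.* The function $e(x)=(\mathbb P(V>x)-\mathbb P(V_\eta>x))^+$ vanishes for $x<0$ and satisfies $e(x)\le\eta\,\mathbb Ee(x-R)$. Hence $\sup e=0$. The bound on $T$ follows from $T\le V+C$.

By (4) and (5), $\mathbb EN_x\le d\lambda m_1\mathbb P(V_\eta+R>x)$ at all times. Thus $W(t)$ is tight, and the chain is positive recurrent. ∎

## III. Main results

### A. Statements

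Let $K>d$. Put $p_j(k)=\binom kj/\binom Kj$ and $p=p_d$, so that $\mathbb P(V>x)=\mathbb Ep(N_x)$.

Let $G_0,G_1,\dots$ be independent uniform $d$-subsets of $[K]$, and let $S_t=G_0\setminus(G_1\cup\dots\cup G_t)$. Define

$$
\alpha_j=\sum_{t\ge0}\mathbb P(|S_t|=j),\qquad\phi(k)=\sum_{j=1}^d\alpha_jp_j(k).
$$

These depend only on $K$ and $d$. For $d=2$,

$$
\alpha_1=\frac{K(K-2)}{2K-3},\qquad\alpha_2=\frac{K(K-1)}{4K-6},\qquad\phi(k)=\frac{k(2K+k-5)}{4K-6}.\tag{7}
$$

For an integer $n$ with $d\le n<K$, put

$$
\gamma_n=\frac{p(n)}{\phi(n)},\qquad L_n=\frac{1-\gamma_n\phi(K)}{\phi(K)-\phi(n)}.
$$

**Theorem III.1 (Finite systems).** *Let $d\le n<K$. Assume one of the following conditions, and define $\kappa$ accordingly.*

- *(a) $\lambda m_1\le\phi(n)$, with $\kappa=d$.*
- *(b) $\lambda\le(n/K)\lambda_{lb}$, with $\kappa=d^2$.*
- *(c) $\lambda d\big(m_d+\frac{\ell m_1}{K-1}\big)\le\ell\log(1+n/\ell)$ for some $\ell>0$, with $\kappa=d^2(1+K/\ell)^2$.*

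*Let*

$$
\eta=\lambda m_1\Big(\gamma_n+L_n\sqrt{\kappa/\phi(n)}\Big).
$$

*If $\eta<1$, then R($d$) is stable, and $V\le_{st}V_\eta$ and $T\le_{st}V_\eta+B_1$ at all times and in steady state.*

We now state the main result. Given $u$, put $v(x)=u\wedge\Phi^{-1}(q(x))$ for $x\ge0$ and $v(x)=1$ for $x<0$. Since $\Phi'\ge1/d$, we have $v\le dq$.

**Theorem III.2 (Latency guarantee).** *Fix $d\ge2$, $u\in(0,u_d)$ and $\varepsilon>0$. There is $K_0=K_0(d,u,\varepsilon)$ such that the following holds for every exchangeable service distribution with finite mean. If $K\ge K_0$, $\rho<1$ and (2) holds, then R($d$) is stable, and in steady state*

$$
V\le_{st}V^\circ,\qquad T\le_{st}T^\circ.
$$

*Moreover, for all $x$,*

$$
\mathbb P(V>x)\le v(x)^d+\varepsilon q(x),\qquad
\mathbb P(T>x)\le\mathbb E\prod_{j=1}^dv(x-B_j)+\varepsilon\,\mathbb P(T^\circ>x).\tag{8}
$$

*Condition (2) holds whenever $\lambda\le(ue^{-d-2}/d)\lambda^*$, where $\lambda^*$ is the supremum of the stable arrival rates of R($d$).*

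For independent tasks, (8) gives $\mathbb P(T>x)\le(d\,\mathbb P(T^\circ>x))^d+\varepsilon\,\mathbb P(T^\circ>x)$.

Let $\rho^*(K,d)$ be the supremum of all $s\in[0,1)$ with the following property: for every distribution as above and every $\lambda$ with $\rho\le s$, R($d$) is stable and $T\le_{st}T^\circ$ in steady state.

**Theorem III.3 (The distribution-free threshold).**

- *(i) $\rho^*(K,d)>0$ if and only if $K\ge d+2$.*
- *(ii) $\liminf_{K\to\infty}\rho^*(K,d)\ge\rho_d$. As $d\to\infty$, both the lower and the upper limit in $K$ equal $(\log d-\log\log d+o(1))/d$.*
- *(iii) For $d=2$ and all large $K$, the property fails for deterministic service at $\rho=1/2$, where $\lambda=\lambda_{lb}$. Hence all limit points of $\rho^*(K,2)$ lie in $[4/9,1/2]$.*

### B. Intuition and discussion

**Intuition for $\phi$.** Each task of a job may occupy a server, so the work that a job brings is hard to track. We count distinct jobs instead, in the spirit of the saturated system of [12]. The function $\phi$ converts a number of occupied servers into a number of jobs. It is the potential of a coupon collector who draws $d$ coupons at a time and pays only for draws that contain a new coupon.

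Suppose that a fraction $u$ of the servers is busy. Counting jobs suggests $\Phi(u)\le\rho$. An arriving job waits with probability about $u^d$, against about $\rho$ without replication. This explains the equation defining $u_d$.

**The main difficulty.** That reasoning ignores fluctuations. A single long job can block $d$ servers, and the service distribution may involve arbitrarily many time scales. We need an upper deviation bound for $N_x$ that is uniform over distributions and remains useful for arbitrarily large $x$.

Proposition III.6 provides it. Its proof compares the workload profile with a deterministic barrier $b$ through the function $(y-b)^+$. This device comes from the theory of scalar conservation laws [13], [14]. Randomness produces an error only when a job crosses the barrier, and we average that error over a family of barriers.

We use the following three results.

**Proposition III.4 (Counting jobs).** *Let $K>d$.*

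1. *The increments of $\phi$ lie in $(0,1]$, the last one equals $1$, and $\phi(0)=0$, $\phi(d)=1$.*
2. *If $A\subset A'\subset[K]$ have sizes $k$ and $l$, then*
$$
\mathbb E\big[(\phi(|A\cup G|)-\phi(k))\mathbf 1\{G\subset A'\}\big]\le p(l)-p(k).\tag{9}
$$
3. *For $d\le n<K$ we have $L_n\ge0$ and, for all $k$,*
$$
p(k)\le\gamma_n\phi(k)+L_n(\phi(k)-\phi(n))^+.\tag{10}
$$
4. *For fixed $d$ and $K\to\infty$, $\phi(k)=(1+o(1))K\Phi(k/K)$ uniformly in $k$.*

*Proof.* Given its size, $S_t$ is uniform. So for $|A|=k$,

$$
\phi(K)-\phi(k)=\sum_{t\ge0}\mathbb P(S_t\not\subset A).
$$

Replacing $A$ by $A\cup G$ and averaging removes the term $t=0$. Therefore

$$
\mathbb E\phi(|A\cup G|)-\phi(k)=1-p(k).\tag{11}
$$

Taking $k=0$ gives $\phi(d)=1$, and taking $k=K-1$ gives $\phi(K)-\phi(K-1)=1$. Each $p_j$ is convex and nondecreasing, and $\alpha_1>0$. This proves part 1.

For part 2, the event $\{G\subset A',\,G\not\subset A\}$ has probability $p(l)-p(k)$, which we may assume positive. Given this event, $|G\setminus A|$ has weights $\binom{l-k}j\binom k{d-j}$ for $j\ge1$. The ratio $\binom{l-k}j/\binom{K-k}j$ is nonincreasing in $j$, so this law is stochastically largest when $l=K$. In that case the conditional mean increment of $\phi$ is $1$, by (11).

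For part 3, note that $p_j(k+1)-p_j(k)=\binom k{j-1}/\binom Kj$. The increment of $p$ vanishes for $k<d-1$, and $\binom k{j-1}/\binom k{d-1}$ is nonincreasing for $k\ge d-1$. Hence the points $(\phi(k),p(k))$ lie on a convex curve. Inequality (10) bounds this curve by its two chords through the point with $k=n$.

For part 4, a uniform $d$-set meets a given $j$-set with probability $dj/K+O(K^{-2})$. It meets it in two or more points with probability $O(K^{-2})$. Thus $\alpha_j\sim K/(dj)$. With $U=k/K$ we also have $0\le U^j-p_j(k)\le\binom j2U/K$ and $\Phi(U)\ge U/d$. The claim follows. ∎

Let $f(0)=0$ and let $f$ have increments in $[0,1]$. We say that $f$ has *budget* $a$ if there are nondecreasing functions $g_1,\dots,g_d$, vanishing at $0$, such that $a=\lambda\sum_im_ig_i(K)$ and, in every reachable state,

$$
\mathbb E[\Delta_zf\mid W]\le\sum_{i=1}^d\mathbb E\big[g_i(N_{z-C_i})-g_i(N_z)\mid W\big],\qquad z\ge1.\tag{12}
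$$

Functions $g_i$ that are not specified below are zero.

**Proposition III.5 (Three budgets).** *Let $K>d$.*

- *(a) $\phi$ has budget $\lambda m_1$, with $g_1=p$. Moreover, $M_x(\phi)\le H(x)$.*
- *(b) $f(k)=k$ has budget $K\lambda/\lambda_{lb}$.*
- *(c) For $\ell>0$, $f(k)=\ell\log(1+k/\ell)$ has budget $\lambda d\big(m_d+\frac{\ell m_1}{K-1}\big)$.*

*Proof.* (a) We have $J_z=|G\setminus A_z|\,\mathbf 1\{T>z\}$, and $T>z$ implies $G\subset A_{z-C}$. Condition on $(W,C)$ and apply (9) to obtain (12). The mean of its right side is $\mathbb P(V\le z<V+C)$, which gives $M_x(\phi)\le H(x)$.

(b) This is the estimate of [1], applied one level at a time. Rank the servers by decreasing workload. Let $r_1>\dots>r_d$ be the ranks in $G$, and let $\tau$ be the number of them that are at most $d$. Put $\iota(j)=j$ for $j\le d-\tau$ and $\iota(j)=d$ otherwise.

Since the $d$ largest workloads are equal, the servers of ranks $r_1,\dots,r_{\iota(j)}$ have no more work than the server of rank $r_j$. So $T$ is at most the workload of that server plus the minimum of $\iota(j)$ service times. By exchangeability,

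$$
\mathbb E[J_z\mid W,G]\le\sum_j\mathbb E\big[\mathbf 1\{N_{z-C_{\iota(j)}}\ge r_j\}-\mathbf 1\{N_z\ge r_j\}\mid W,G\big].
$$

The set of ranks is uniform and independent of $W$. Thus (12) holds with $g_i(k)=\mathbb E|\{j:r_j\le k,\ \iota(j)=i\}|$. Since $\mathbb P(\tau=i)=P_i$, we get $\sum_im_ig_i(K)=K/\lambda_{lb}$.

(c) Let $j^*$ be the first index minimizing $B_j$. Distinguishing whether $W_{I_{j^*}}\le z$ gives

$$
J_z\le d\,\mathbf 1\{W_{I_{j^*}}\le z<W_{I_{j^*}}+C_d\}+\sum_{j\ne j^*}\mathbf 1\{W_{I_{j^*}}>z,\ W_{I_j}\le z<W_{I_j}+B_j\}.
$$

The route is independent of the service vector, so

$$
\mathbb E[J_z\mid W]\le\frac dK\,\mathbb E[N_{z-C_d}-N_z\mid W]+\frac{dN_z}{K(K-1)}\,\mathbb E[N_{z-C_1}-N_z\mid W].
$$

By concavity, $\Delta_zf\le\ell J_z/(\ell+N_z)$. Hence (12) holds with $g_d(k)=dk/K$ and $g_1(k)=d\ell k/(K(K-1))$. ∎

**Proposition III.6 (One-sided variance bound).** *Let $f$ have budget $a$, let $W$ be admissible, and let $x\ge0$. Then*

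$$
\mathbb E\big[((f(N_x)-a)^+)^2\big]\le d\,M_x(f).\tag{13}
$$

*More generally, take bounded numbers $h_{i,z}\ge0$ for $z\le x$, and put*

$$
\hat a=\lambda\sum_i\sum_{l\ge0}\mathbb P(C_i>l)\,h_{i,x-l},\qquad
Q=\lambda\sum_i\sum_{l\ge0}\mathbb P(C_i>l)\,\mathbb E\big(g_i(N_{x-l})-h_{i,x-l}\big)^+.
$$

*Then for every $\sigma>0$,*

$$
\int_0^\sigma\mathbb E(f(N_x)-\hat a-s)^+\,ds\le\sigma Q+\frac d2M_x(f).\tag{14}
$$

*Proof.* We first construct the barriers. For $y\ge0$ let $\nu(y)=\max\{k\le K:f(k)\le y\}$. Fix $s\ge0$ and define recursively

$$
b_z=s+\lambda\sum_i\sum_{l\ge0}\mathbb P(C_i>l)\,h_{i,z-l}\quad(z\ge x),\qquad
h_{i,z}=g_i(\nu(b_{z-1}))\quad(z>x).
$$

Then $b_x=\hat a+s$. By induction on $z$, $b_z-s$ is nonnegative and nondecreasing in $s$. For $z>x$, telescoping gives

$$
\beta_z:=b_{z-1}-b_z=\lambda\sum_i\mathbb E[h_{i,z-C_i}-h_{i,z}].
$$

Write $Y_z=f(N_z)$ and $\xi_z=\chi\Delta_zf$. For $z>x$, let

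$$
\Omega_z=\{Y_z>b_{z-1}\},\qquad e_z(s)=(Y_z+\xi_z-b_{z-1})^+\,\mathbf 1_{\Omega_z^c}.
$$

Checking on $\Omega_z$ and on its complement shows that

$$
(Y_z+\xi_z-b_{z-1})^+\le(Y_z-b_z)^++(\xi_z-\beta_z)\mathbf 1_{\Omega_z}+e_z(s).\tag{15}
$$

By (3), the mean of the left side is at least $\mathbb E(Y_{z-1}-b_{z-1})^+$.

Put $D_{i,z}=g_i(N_z)-h_{i,z}$. For $z>x$ we have $\Omega_z=\{N_z>\nu(b_{z-1})\}$, and therefore $D_{i,z}\mathbf 1_{\Omega_z}=D_{i,z}^+$ for every $i$. By (12),

$$
\mathbb E[(\xi_z-\beta_z)\mathbf 1_{\Omega_z}]\le\lambda\sum_i\mathbb E\big[D_{i,z-C_i}^+-D_{i,z}^+\big].
$$

For every $Z>x$,

$$
\sum_{z=x+1}^Z\big(D^+_{i,z-C_i}-D^+_{i,z}\big)\le\sum_{l=0}^{C_i-1}D^+_{i,x-l}.
$$

So the middle terms of (15) have total mean at most $Q$. Sum (15) over $x<z\le Z$ and let $Z\to\infty$. Since $\mathbb E(Y_Z-b_Z)^+\le\mathbb EY_Z\to0$, we obtain

$$
\mathbb E(Y_x-\hat a-s)^+\le Q+\sum_{z>x}\mathbb Ee_z(s).\tag{16}
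$$

It remains to average over $s$. Fix $z$ and a realization, and let $s_0=\inf\{s\ge0:b_{z-1}\ge Y_z\}$. For $s<s_0$ we have $e_z(s)=0$. For $s>s_0$, the monotonicity of $b_{z-1}-s$ gives $b_{z-1}\ge Y_z+s-s_0$. Therefore

$$
\int_0^\infty e_z(s)\,ds\le\frac{\xi_z^2}2\le\frac d2\,\xi_z.
$$

Integrating (16) proves (14). For (13), take $h_{i,z}=g_i(K)$ for $z\le x$, so that $\hat a=a$ and $Q=0$, and let $\sigma\to\infty$. ∎

### C. Proofs of main results

**Proof of Theorem III.1.** Let $W$ be admissible and $x\ge0$. Put $X_x=(\phi(N_x)-\phi(n))^+$. We claim that $\mathbb EX_x^2\le\kappa H(x)$.

In case (a), apply (13) to $\phi$ and use $M_x(\phi)\le H(x)$. In case (b), use $X_x\le(N_x-n)^+$, and apply (13) and (5) to $f(k)=k$. In case (c), apply them to $f(k)=\ell\log(1+k/\ell)$ and use

$$
X_x\le(N_x-n)^+\le(1+K/\ell)\,(f(N_x)-f(n))^+.
$$

In each case the hypothesis says that the budget is at most the value of the function at $n$. This proves the claim.

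By (4), $\mathbb E\phi(N_x)\le H(x)$, so $\mathbb P(X_x>0)\le H(x)/\phi(n)$. The Cauchy–Schwarz inequality gives

$$
\mathbb EX_x\le\sqrt{\kappa/\phi(n)}\,H(x).\tag{17}
$$

By (10),

$$
\mathbb P(V>x)\le\gamma_nH(x)+L_n\mathbb EX_x\le\eta\,\mathbb P(V+R>x).
$$

Proposition II.1 completes the proof. ∎

**Proof of Theorem III.2.** Here $o(1)$ tends to zero as $K\to\infty$, uniformly in $x$ and over all systems with $\rho<1$ that satisfy (2).

*Step 1: stochastic order.* Let $n$ be the least integer with $n\ge uK$ and $\phi(n)\ge K\Phi(u)$. By Proposition III.4,

$$
n/K\to u,\qquad K\gamma_n\to\theta:=u^d/\Phi(u)<1,\qquad KL_n=O(1).
$$

The first two terms of (2) give conditions (a) and (b) of Theorem III.1. For the third, take $\ell=ue^{-d-2}K$. Then $\lambda dm_d\le\ell$, and $\rho<1$ gives $\lambda dm_1/(K-1)\le d+1$. Since $\log(1+n/\ell)\ge d+2$, condition (c) holds.

In all three cases $\kappa$ is bounded, so $\eta/\rho\to\theta$. For large $K$ we have $\eta\le\rho$, which proves stability and both orderings.

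From now on $W$ is stationary. Put $y_x=\phi(N_x)/K\le1$. By (6), $H(x)\le Kq(x)$. Together with (17), this gives

$$
\mathbb Ey_x\le q(x),\qquad\mathbb EX_x/K\le o(1)\,q(x).\tag{18}
$$

*Step 2: an envelope for the workloads.* Call a deterministic function $w$, which may depend on the system, an *envelope* if for each fixed $\delta>0$,

$$
\mathbb E(y_x-w(x)-\delta)^+\le o(1)\,q(x),\qquad x\ge0.
$$

The minimum of two envelopes is an envelope. We show by induction that $w_i=\Phi(u)\wedge(q+\theta^i)$ is an envelope for each fixed $i$. For $w_0=\Phi(u)$ this follows from (18).

Suppose that $w_i$ is an envelope, and fix $\delta>0$. By (10), (18) and $K\gamma_n\to\theta$,

$$
\mathbb E\big(p(N_z)-\theta w_i(z)-\delta\big)^+\le o(1)\,q(z),\qquad z\ge0.
$$

Apply (14) to $\phi$. Take $h_{1,z}=1$ for $z<0$ and $h_{1,z}=\theta w_i(z)+\delta$ for $0\le z\le x$, with all other boundary values zero. By (6),

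$$
\hat a\le K\big(q(x)+\theta^{i+1}+\delta\big),\qquad Q\le o(1)\,Kq(x).
$$

Choose $\sigma=\delta K$ and bound the integrand in (14) from below by its value at $\sigma$. This yields

$$
\mathbb E\big(y_x-q(x)-\theta^{i+1}-2\delta\big)^+\le\Big(o(1)+\frac d{2\delta K}\Big)q(x).
$$

So $w_{i+1}$ is an envelope. Since $\theta^i\to0$, the function $w=\Phi(u)\wedge q=\Phi(v)$ is an envelope.

*Step 3: the tail bounds.* Put $U_x=N_x/K$. By Proposition III.4 and $\Phi'\ge1/d$, Step 2 gives

$$
\mathbb E(U_x-v(x)-\delta)^+\le o(1)\,q(x)\tag{19}
$$

for each fixed $\delta>0$. Next, (18) implies $\mathbb Ey_x\le(1+o(1))w(x)$. By Jensen's inequality for $\Phi$,

$$
\mathbb EU_x\le v(x)+o(1)\,q(x).\tag{20}
$$

Both bounds also hold for $x<0$.

Fix integers $x_1\ge\dots\ge x_d$. The sets $A_{x_j}$ are nested, so

$$
\mathbb P(W_{I_j}>x_j\text{ for all }j\mid W)=\prod_j\frac{(N_{x_j}-j+1)^+}{K-j+1}\le\prod_jU_{x_j}.
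$$

Since all values of $U$ and $v$ lie in $[0,1]$,

$$
\prod_jU_{x_j}\le U_{x_1}\Big(\prod_{j\ge2}v(x_j)+d\delta\Big)+\sum_{j\ge2}(U_{x_j}-v(x_j)-\delta)^+.
$$

Using (19), (20) and $v\le dq$, we get

$$
\mathbb P(W_{I_j}>x_j\text{ for all }j)\le\prod_jv(x_j)+(d^2\delta+o(1))\sum_jq(x_j).
$$

By symmetry this holds for the $x_j$ in any order. Take $\delta=\varepsilon/(2d^3)$. Setting $x_j=x$ gives the first bound in (8). Setting $x_j=x-B_j$ and averaging gives the second.

*Step 4: the stability region.* In any stable system, (4) with $f(k)=k$ gives

$$
\lambda\sum_{z\ge0}\mathbb EJ_z=\mathbb E[N_0+\chi J_0]\le K.
$$

Also $\sum_{z\ge0}J_z\ge T-V\ge C_d$. Hence $\lambda^*\le K/m_d$, which proves the last assertion. ∎

**Proof of Theorem III.3.**

*Part (i).* Let $K\ge d+2$ and $f=(\phi-1)^+$. We always have $\Delta_zf\le\Delta_z\phi$. If $N_x=0$ and $z>x$, then $\Delta_zf=0$, because $J_z\in\{0,d\}$ and $\phi(d)=1$. Proposition III.5(a) gives $\sum_{z>x}\mathbb E[\Delta_z\phi\mid W]\le m_1$. Hence, for admissible $W$,

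$$
\mathbb Ef(N_x)\le\lambda m_1\mathbb P(N_x\ge d)\le\lambda m_1H(x).
$$

By (10) with $n=d$, the hypothesis of Proposition II.1 holds with

$$
\eta=\rho\Big(K\Big/\tbinom Kd+L_dK^2\rho\Big)
$$

whenever this is below $1$. Since $\binom Kd>K$, we have $\eta\le\rho$ for all sufficiently small $\rho$.

For the converse, take $B_j\equiv3$ and $\lambda$ arbitrarily small. If $K=d$, the system is a single queue with load $K\rho$, and the ordering fails.

If $K=d+1$, we may assume stability. Now $N_z\in\{0,d,K\}$, $\phi(K)=2$ and $\Delta_z\phi=\mathbf 1\{V\le z<V+3\}$. So $\mathbb E\phi(N_0)=H(0)$. A state with $N_0=K$ is reachable and $K\ge3$, so

$$
\mathbb P(V>0)=\frac{\mathbb P(N_0=d)}K+\mathbb P(N_0=K)>\frac{H(0)}K=\rho\,\frac{2+\mathbb P(V>0)}3.
$$

By (6), $q(0)=\rho(2+q(0))/3$. Therefore $\mathbb P(V>0)>q(0)$, and the ordering fails.

*Part (ii).* The lower bound $\rho_d$ follows from Theorem III.2.

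For an upper bound, take $B_j\equiv K$, so that $\lambda=\rho$. Suppose that the system is stable and $T\le_{st}T^\circ$ for arbitrarily large $K$. Then $\mathbb P(V>0)\le q(0)\le\rho$. Since $T\ge K$, equality in (3) gives

$$
1-\mathbb EU_{z-1}=(1-\rho d/K)(1-\mathbb EU_z),\qquad1\le z<K.\tag{21}
$$

Thus $\mathbb EU_0\ge1-e^{-d\rho}-o(1)$. By Jensen's inequality, $\mathbb P(V>0)\ge(\mathbb EU_0)^d-o(1)$. Hence

$$
(1-e^{-d\rho})^d\le\rho.\tag{22}
$$

Now fix $s\ne0$, put $\rho=(\log d-\log\log d+s)/d$ and $u=1-e^{-d\rho}$, and let $d\to\infty$. Then $u^d=d^{-e^{-s}+o(1)}$.

If $s>0$, then (22) fails for large $d$, so $\limsup_K\rho^*(K,d)\le\rho$. If $s<0$, then $u^d=o(1/d)$ and

$$
0\le\rho-\Phi(u)=\frac1d\sum_{j>d}\frac{u^j}j\le\frac{u^d}{d^2(1-u)}=o(1/d).
$$

For large $d$ we therefore have $u^d<\Phi(u)$, so $u<u_d$ and $\rho_d\ge\rho-o(1/d)$. Letting $s\to0$ from each side proves (ii).

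*Part (iii).* Take $d=2$, $B_j\equiv K$ and $\lambda=\rho=\lambda_{lb}=1/2$. Suppose that the system is stable and $T\le_{st}T^\circ$ along a sequence $K\to\infty$. Then $\mathbb P(V>0)\le1/2$, so $\mathbb EU_0\le2^{-1/2}+o(1)$. By (7),

$$
\mathbb E\phi(N_0)/K\le2^{-3/2}+\tfrac18+o(1)\le0.479+o(1).\tag{23}
$$

We derive a larger lower bound. By (7), the right side of (9) exceeds the left side by exactly

$$
\frac{k(l-k)(K-l)}{\binom K2(2K-3)}\le\frac K{4K-6}\Big(\frac kK-p(k)\Big).
$$

Since $T=V+K$, this is the only loss in Proposition III.5(a). It occurs with $k=N_z$ and $l=N_{z-K}$, and it vanishes for $z<K$. Define

$$
\Sigma_0=\sum_{z=0}^{K-1}\frac zK\,\mathbb P(V>z),\qquad\Sigma_1=\sum_{z\ge K}\mathbb EU_z,\qquad\Sigma_2=\sum_{z\ge K}\mathbb P(V>z).
$$

The sum $\Sigma_2$ is finite because $V\le_{st}V^\circ$. Here $R$ is uniform on $\{0,\dots,K-1\}$, so summing $\mathbb E\phi(N_z)\le H(z)$ over $z\ge K$ gives

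$$
\alpha_1\Sigma_1+\alpha_2\Sigma_2\le\tfrac K2(\Sigma_2+\Sigma_0).
$$

Since $\alpha_1+\alpha_2\ge K/2$ and $\alpha_1\sim K/2$, we get $\Sigma_1-\Sigma_2\le(1+o(1))\Sigma_0$. Equality in (4) now yields

$$
\mathbb E\phi(N_0)\ge H(0)-\frac K{8K-12}(\Sigma_1-\Sigma_2)\ge\frac{K-1}2-\Big(\frac18+o(1)\Big)\Sigma_0.\tag{24}
$$

It remains to bound $\Sigma_0$. As $\Phi(\sqrt3-1)=1/2$, inequality (13) gives $\mathbb E(U_0-(\sqrt3-1))^+=o(1)$. For $0\le z<K$, (21) then implies

$$
\mathbb P(V>z)\le\mathbb E[U_0U_z]\le(\sqrt3-1)\big(1-(1-2^{-1/2})e^{z/K}\big)+o(1).
$$

Using $\int_0^1se^s\,ds=1$, we obtain

$$
\Sigma_0/K\le(\sqrt3-1)(2^{-1/2}-\tfrac12)+o(1)\le0.152+o(1).
$$

By (24), $\mathbb E\phi(N_0)/K\ge0.481-o(1)$, contradicting (23). ∎

## IV. Numerical evaluation

The table lists the constants in Theorem III.2, rounded to three decimals. The last column is the load up to which (1) guarantees stability when the tasks of a job are identical.

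| $d$ | $u_d$ | $\rho_d$ | $1/d$ |
|---|---|---|---|
| 2 | 0.667 | 0.444 | 0.500 |
| 3 | 0.713 | 0.363 | 0.333 |
| 4 | 0.746 | 0.310 | 0.250 |
| 5 | 0.771 | 0.273 | 0.200 |

For $d=3,4,5$, identical tasks and large $K$, replication is thus faster at every quantile even at some loads where (1) does not establish stability.

Theorem III.1(a) gives concrete guarantees for finite systems, because $\eta/\rho$ depends only on $K$, $d$ and $n$. For $d=2$, formula (7) gives $\eta/\rho<0.997$ at $(K,n)=(100,46)$ and $\eta/\rho<0.9993$ at $(K,n)=(1000,614)$. Hence

$$
\rho^*(100,2)\ge0.28,\qquad\rho^*(1000,2)\ge0.40.
$$

We have not determined the exact many-server threshold for $d=2$ within $[4/9,1/2]$. We also do not know whether the fraction $ue^{-d-2}/d$ of the stability region can be replaced by a constant independent of $d$.
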